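# Besov regularity of sparse wavelet priors via a second-moment approach

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the theorem of Abramovich, Sapatinas and Silverman which determines the Besov spaces that contain the realizations of their wavelet prior. Under this prior the coefficients are independent, and each is either zero or normal. The proof covers their full three-parameter family, for all $1\le p,q\le\infty$ and their range of smoothness indices, including every boundary case. After the usual passage to sequence space, one elementary variance bound supplies all the almost sure limits. It is applied to single resolution levels if the expected number of non-zero coefficients per level grows, and to dyadic blocks of levels if that number stays bounded. No extreme value theory, Poisson coupling or three-series theorem is needed.

*Keywords*: Besov spaces; Dyadic blocks; Random wavelet series; Second-moment method; Sparse priors

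## 1. Introduction

Consider a random function $g$ whose wavelet coefficients are independent, with

$$w_{jk}\sim\pi_jN(0,\tau_j^2)+(1-\pi_j)\,\delta_0,\qquad j\ge0,\quad k=0,\ldots,2^j-1,\tag{1}$$

where $\delta_0$ is the unit mass at zero. We ask how smooth $g$ is.

Abramovich *et al.* (1998) used model (1) as a prior in nonparametric regression. For a parametric choice of $\pi_j$ and $\tau_j$, they found exactly when $g$ lies almost surely in the Besov space $B^s_{p,q}$. The result has been extended in several directions. Bochkina (2013) allowed more general hyperparameters and non-normal coefficients. Cioica *et al.* (2012) treated bounded Lipschitz domains, with finite $p$ and $q$, and Horst *et al.* (2024) treated series on $\mathbb R^d$.

One case of the original proof is easy. If $p<\infty$ and the expected number of non-zero coefficients per level grows geometrically, a variance calculation shows that the sum of the $p$th powers of their moduli is close to its mean. The other cases were handled by extreme value asymptotics, a Poisson coupling, the three-series theorem and a separate tail argument.

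In this paper we show that the variance calculation is enough for the whole theorem. Two familiar devices make this possible. First, a maximum can be replaced by a power sum with a large exponent. Sums with growing exponents have been studied by, among others, Schlather (2001), Ben Arous *et al.* (2004) and Paouris *et al.* (2017). Second, levels that are too sparse to obey a law of large numbers can be pooled into dyadic blocks, as in Cauchy's condensation test. Neither the theorem nor these devices are new. Our contribution is to combine them so that every case follows from one lemma.

Section 2 fixes the notation, and Section 3 states the two-parameter result and compares our argument with earlier ones. Section 4 has some concluding remarks. The general theorem and its complete proof are in Appendix A.

## 2. Wavelet priors

### 2.1. Besov spaces

As in Abramovich *et al.* (1998), we use functions of period 1 and a periodized orthonormal wavelet basis, generated by a mother wavelet $\psi$ of regularity $r$. A function is described by a scaling coefficient $u_{00}$ and the vectors $w_j=(w_{jk}:0\le k<2^j)$, $j\ge0$. We write $\|\cdot\|_p$ for the $\ell^p$-norm, put $1/\infty=0$ and assume that

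$$1\le p,q\le\infty,\qquad \max(0,1/p-\tfrac12)<s<r.\tag{2}$$

Under condition (2), the standard wavelet characterization (Meyer, 1992; Donoho *et al.*, 1995) says that the series with these coefficients represents a member of $B^s_{p,q}$ if and only if

$$\big(2^{j(s+1/2-1/p)}\|w_j\|_p\big)_{j\ge0}\in\ell^q.\tag{3}$$

This deterministic fact is also the starting point of the original proof. It is all that we need about function spaces.

### 2.2. The hyperparameters

In model (1) take

$$\tau_j^2=C_12^{-\alpha j}j^\gamma,\qquad \pi_j=\min(1,C_22^{-\beta j}),\tag{4}$$

where $C_1,C_2>0$, $\alpha\ge0$, $0\le\beta\le1$ and $\gamma\in\mathbb R$. The factor $j^\gamma$ is read as 1 when $j=0$. Positivity of $C_1$ and $C_2$ is implicit in the original theorem, since $g$ is constant if either vanishes. Define

$$\delta=s+\tfrac12-\beta/p-\alpha/2 .$$

## 3. The relationship between the hyperparameters and Besov regularity

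### 3.1. The two-parameter family

**Theorem 1** (Abramovich *et al.*, 1998). Assume condition (2), fix $u_{00}$ and let $g$ follow model (1) with hyperparameters (4) and $\gamma=0$. Then $P(g\in B^s_{p,q})=1$ exactly when either $\delta<0$, or $\delta=0$ with $\beta<1$, $p<\infty$ and $q=\infty$.

This follows by putting $\gamma=0$ in theorem 2 of Appendix A.

### 3.2. Comparisons with earlier proofs

Table 1 lists the tools used in the original proof and what replaces them. Lemma 1, proved in Appendix A, is the variance calculation from the first row, stated for a general vector and exponent. Its conclusion is two sided, so it gives necessity and sufficiency together.

**Table 1.** Treatment of the four regimes

| *Regime* | *Abramovich et al. (1998)* | *Lemma 1 is applied to* |
|---|---|---|
| $\beta<1$, $p<\infty$ | Chebyshev's inequality and the first Borel–Cantelli lemma | level $j$, with exponent $p$ |
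| $\beta<1$, $p=\infty$ | Almost sure extreme value asymptotics | level $j$, with exponent $\varepsilon j$ |
| $\beta=1$, $q<\infty$ | Poisson coupling and the three-series theorem | a block of levels, with exponent $q$ |
| $\beta=1$, $q=\infty$ | Poisson coupling, tail estimates and both Borel–Cantelli lemmas | a block of levels, with a large fixed exponent |

Besides the variance calculation, we keep one other idea from the original proof: when $\beta=1$, moments are bounded through an exponential moment of the $\ell^1$-norm. We compute this directly, without Poisson approximation.

Bochkina (2013) also distinguished these four regimes, in a more general setting. Her treatment involves extreme value domains of attraction and a strong law for sequences of random length. The sufficient conditions of Horst *et al.* (2024) for $p=\infty$ assume bounded random factors, and so do not cover the normal case.

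## 4. Concluding remarks

The argument is short partly because it establishes only what the theorem needs. For $\beta<1$ it shows that the largest standardized coefficient at level $j$ has order $\sqrt j$. It does not find the limiting constant, which has no bearing on membership of a Besov space. Nor have we attempted the heavy-tailed distributions and general hyperparameters of Bochkina (2013).

The proof also shows how little independence is required when $\beta<1$. In that case independence is used only to add variances within a level. The conclusions therefore hold whenever the coefficients have the marginal laws (1) and are pairwise independent within each level, whatever the dependence between levels.

## Appendix A: Theoretical details

**Theorem 2** (Abramovich *et al.*, 1998). Assume condition (2), fix $u_{00}$ and let $g$ follow model (1) with hyperparameters (4). Then $P(g\in B^s_{p,q})=1$ if $\delta<0$, or if $\delta=0$ and $\gamma$ satisfies the relevant condition below. In all other cases $P(g\in B^s_{p,q})=0$.

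| | $q<\infty$ | $q=\infty$ |
|---|---|---|
| $\beta<1$, $p<\infty$ | $\gamma<-2/q$ | $\gamma\le0$ |
| $\beta<1$, $p=\infty$ | $\gamma<-1-2/q$ | $\gamma\le-1$ |
| $\beta=1$, $1\le p\le\infty$ | $\gamma<-2/q$ | $\gamma<0$ |

The proof uses the following lemma.

**Lemma 1.** For each large $n$, let $t_n\ge1$ and let $x_n$ be a finite random vector with independent co-ordinates. Suppose that $\mu_n(t)=E\|x_n\|_t^t$ is positive and finite for all $t\ge1$. If $\sum_n\mu_n(2t_n)/\mu_n(t_n)^2<\infty$, then

$$\|x_n\|_{t_n}\big/\mu_n(t_n)^{1/t_n}\to1\qquad\text{almost surely.}$$

*Proof.* The variable $U_n=\|x_n\|_{t_n}^{t_n}/\mu_n(t_n)$ has mean 1. As a sum of independent terms, it has variance at most $\mu_n(2t_n)/\mu_n(t_n)^2$. Hence $\sum_n(U_n-1)^2$ has finite mean, so $U_n\to1$ almost surely. Finally, $U_n^{1/t_n}$ lies between $U_n$ and 1. $\square$

*Proof of theorem 2.* Write $w_{jk}=\tau_jz_{jk}$ with $z_{jk}=I_{jk}G_{jk}$, where the $I_{jk}\sim\text{Bernoulli}(\pi_j)$ and $G_{jk}\sim N(0,1)$ are all independent. Let $z_j=(z_{jk}:0\le k<2^j)$. By criterion (3), $g\in B^s_{p,q}$ if and only if

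$$\big(2^{j\delta}j^{\gamma/2}\,2^{-(1-\beta)j/p}\|z_j\|_p\big)_{j\ge1}\in\ell^q.\tag{5}$$

The notation $a_j\asymp b_j$ means that $a_j/b_j$ lies between two positive constants for all large $j$. We use three elementary facts. First, $m_j=2^j\pi_j$ satisfies

$$\min(1,C_2)\,2^{(1-\beta)j}\le m_j\le C_2\,2^{(1-\beta)j}.\tag{6}$$

Second, any vector $x$ with $2^n$ co-ordinates satisfies

$$2^{-n/t}\|x\|_t\le\|x\|_\infty\le\|x\|_t,\qquad t\ge1.\tag{7}$$

Third, for standard normal $G$ let $\nu_t=E|G|^t=2^{t/2}\,\Gamma\{(t+1)/2\}/\Gamma(\tfrac12)$. By Stirling's formula there are constants $c_1,c_2>0$ such that

$$c_1\sqrt t\le\nu_t^{1/t}\le c_2\sqrt t,\qquad t\ge1.\tag{8}$$

*Case I* ($0\le\beta<1$). Apply lemma 1 to the levels $x_j=z_j$. Here $\mu_j(t)=m_j\nu_t$, so by inequality (8)

$$\mu_j(2t)/\mu_j(t)^2\le K^t/m_j,\qquad K=2c_2^2/c_1^2 .$$

If $p<\infty$, take $t_j=p$. If $p=\infty$, take $t_j=\varepsilon j$ for $j\ge1/\varepsilon$, where $\varepsilon>0$ is so small that $K^\varepsilon<2^{1-\beta}$. In both cases $\sum_jK^{t_j}/m_j<\infty$ by inequality (6). Lemma 1 and inequalities (6)–(8) now give, almost surely,

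$$\|z_j\|_p\asymp m_j^{1/p}\asymp2^{(1-\beta)j/p}\qquad\text{if }p<\infty,$$

$$\|z_j\|_\infty\asymp\|z_j\|_{\varepsilon j}\asymp(m_j\nu_{\varepsilon j})^{1/(\varepsilon j)}\asymp\sqrt j .$$

Thus the $j$th term in expression (5) has exact order $2^{j\delta}j^{\gamma/2}$ if $p<\infty$, and $2^{j\delta}j^{(\gamma+1)/2}$ if $p=\infty$. These sequences lie in $\ell^q$ precisely under the stated conditions.

*Case II* ($\beta=1$). We first show that there are a constant $\kappa>0$ and finite constants $A_t$, none depending on $j$, such that

$$\kappa\nu_t\le E\|z_j\|_p^t\le A_t,\qquad t\ge1.\tag{9}$$

Some $I_{jk}$ at level $j$ equals 1 with probability at least $1-\exp(-m_j)\ge\kappa$, where $\kappa=1-\exp\{-\min(1,C_2)\}$. For the first such $k$ we have $\|z_j\|_p\ge|G_{jk}|$, so conditioning on the indicators gives the lower bound. The upper bound holds because $\|z_j\|_p\le\|z_j\|_1$ and

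$$E\exp(\|z_j\|_1)\le(1+\pi_jEe^{|G|})^{2^j}\le\exp(C_2Ee^{|G|}).$$

Now apply lemma 1, with a fixed exponent $t$, to the blocks

$$x_n=(\|z_j\|_p:2^n\le j<2^{n+1}).$$

By inequality (9), $\kappa\nu_t2^n\le\mu_n(t)\le A_t2^n$, so $\mu_n(2t)/\mu_n(t)^2=O(2^{-n})$. Hence, for each $t\ge1$, almost surely

$$\tfrac12(\kappa\nu_t)^{1/t}\le2^{-n/t}\|x_n\|_t\le2A_t^{1/t}\qquad\text{for all large }n.\tag{10}$$

Suppose that $\delta=0$. On the $n$th block, $j^{\gamma/2}$ is within a factor $2^{|\gamma|/2}$ of $2^{n\gamma/2}$. Condition (5) is therefore equivalent to

$$\big(2^{n\gamma/2}\|x_n\|_q\big)_{n\ge0}\in\ell^q.\tag{11}$$

For $q<\infty$, take $t=q$ in inequality (10). The $n$th term in expression (11) then has exact order $2^{n(\gamma/2+1/q)}$, so the condition is $\gamma<-2/q$.

For $q=\infty$, inequalities (7) and (10) show that almost surely, for every integer $t\ge1$,

$$\|x_n\|_\infty=O(2^{n/t})\qquad\text{and}\qquad\liminf_{n\to\infty}\|x_n\|_\infty\ge\tfrac12(\kappa\nu_t)^{1/t}.$$

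If $\gamma<0$, the first statement with $t\ge-2/\gamma$ gives condition (11). Letting $t\to\infty$ in the second statement shows, by inequality (8), that $\|x_n\|_\infty\to\infty$. So condition (11) fails if $\gamma\ge0$.

Finally, $\delta\ne0$ follows by comparison, since the $z_j$ do not depend on $\delta$ or $\gamma$. If $\delta<0$, the weights $2^{j\delta}j^{\gamma/2}$ are eventually below those for $(\delta,\gamma)=(0,-3)$, so condition (5) holds almost surely. If $\delta>0$, they are eventually above those for $(\delta,\gamma)=(0,0)$, so it fails almost surely. $\square$
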